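\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\DeclareMathOperator{\spn}{Span}

\title{Relaxation and freezing of Dunkl processes\\ from the diagonal of the Dunkl kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the two limit theorems for scaled Dunkl processes in the thesis of Andraus: the relaxation to the steady state, and the freezing on the peak set. The root system is any reduced one, and the multiplicities are positive. By the Markov property, the mean square relative deviation from the steady state of a process started at a point is a diagonal value of the Dunkl kernel minus one. This value is bounded by a maximum principle on the sphere. It follows that the $L^1$ distance to the steady state is at most $2m_1/\sqrt t$ at every inverse temperature $\beta$, where $m_1$ is the first absolute moment of the initial distribution. For finite second moments, the relative error is also bounded pointwise, with a constant that depends on the point and on $\beta$. Test functions of growth order $r\geq2$ are covered when the $r$th moment is finite, a condition which cannot be dropped. The freezing limit is obtained in the sense of weak convergence for every fixed initial distribution.
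\end{abstract}

\section{Introduction}

\subsection{Motivation from random matrix theory}

The eigenvalues of a Hermitian matrix with Brownian entries move like charged particles on a line with a logarithmic repulsion \cite{dyson}. Their equations of motion make sense at any inverse temperature $\beta>0$, and the same is true for the Wishart and Laguerre processes. The particles spread over distances of order $\sqrt{\beta t}$. Two questions arise on that scale: how quickly the initial configuration is forgotten as $t\to\infty$, and where the particles settle as $\beta\to\infty$.

\subsection{Dunkl processes}

These particle systems are radial parts of Dunkl processes \cite{roslervoit}, which diffuse inside the Weyl chambers of a root system and jump between them. Andraus \cite{thesis} addressed both questions for an arbitrary root system. His relaxation theorem \cite[Chap.~4]{thesis} is derived from the Dunkl transform through a sequence of truncations and approximations. His freezing theorem \cite[Chap.~5]{thesis} is derived from the large-$\beta$ asymptotics of the Dunkl kernel with a growing argument, $E_\beta(\sqrt\beta x,y)$. Andraus and Miyashita \cite{AM} refined both results by means of expansions of the kernel.

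For radial processes of the classical types, Voit \cite{voit} and Andraus and Voit \cite{AV} proved central limit theorems in the freezing regime. They treat general starting points through the same kind of scaled limit of the kernel. Radial processes, however, carry no information on how the probability is divided among the chambers. At fixed multiplicity, Mukherjee \cite[Prop.~4.1]{mukherjee} obtained the rate $t^{-1/2}$ in $L^1$ under a first-moment condition. His proof rests on the heat kernel regularity estimates of Anker, Dziuba\'nski and Hejna \cite{ADH}, and it does not follow the dependence of the constant on $\beta$.

\subsection{Main results}

The purpose of this paper is to derive both theorems from one inequality. Let $L_a$ be the ratio of the scaled density of the process started at $x$ to the steady-state density, where $a=x/\sqrt t$. Then
\begin{equation}\label{eq:key}
\int (L_a-1)^2\ud\pi_\beta=E_\beta(a,a)-1\leq |a|\,\big|(I+\beta Q)^{-1}a\big|\,\rme^{|a|^2}.
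\end{equation}
Here $\pi_\beta$ is the steady-state law in the scale $\sqrt t$, and $Q$ is a fixed non-negative matrix which is positive definite on the span of the roots. The right-hand side is small when $t$ is large, which gives relaxation. For $a$ in the span of the roots it is also small when $\beta$ is large, which gives freezing. The results are the following:
\begin{itemize}
\item The relaxation theorem is proved with explicit error bounds in $L^1$, pointwise, and for test functions of polynomial growth, each under a moment condition (Theorem~\ref{thm:steady}). The $L^1$ bound is independent of $\beta$, of the dimension and of the root system.
\item The freezing theorem is proved in the sense of weak convergence, with no moment condition (Theorem~\ref{thm:freezing}).
\end{itemize}
The proof starts from the formula for the transition density. It needs no Dunkl transform, no integral representation of the intertwining operator, no heat kernel estimate and no asymptotics of $E_\beta(\sqrt\beta x,y)$.

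The ingredients of Eq.~\eqref{eq:key} are known. The equality is a case of Dunkl's reproducing formula \cite[Prop.~2.37]{rosler}, which is read off here from the Markov property. The inequality comes from a recursion for the homogeneous parts of the kernel that goes back to Dunkl \cite{dunkl}. The supremum-norm estimate for this recursion is obtained from a Markov chain by Jiang, Jing, Liu and Wang \cite[Sec.~2.2]{JJLW}. The linear part of the kernel is computed in \cite[Chap.~4]{thesis} and \cite[Sec.~5.1]{JJLW}, and the limit $E_\beta\to1$ for root systems of full rank is stated in \cite[Chap.~5]{thesis}. Bounding an $L^1$ distance by an $L^2$ distance, and the latter by a diagonal value of a kernel, is standard for reversible Markov chains \cite{LP}; see \cite{BCL} for convergence to equilibrium in the Dyson model. The contribution of this paper is the observation that the unscaled kernel, evaluated on the diagonal, already controls both regimes.

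The paper is arranged as follows. The definitions are collected in Section~\ref{sec:prelim}. Equation~\eqref{eq:key} and the relaxation theorem are proved in Section~\ref{sec:steady}, and the freezing theorem in Section~\ref{sec:freezing}. The radial processes are discussed in Section~\ref{sec:radial}, and a summary is given in Section~\ref{sec:summary}.

\section{Dunkl operator theory and Dunkl processes}\label{sec:prelim}

This section contains everything that is quoted from Dunkl theory. It amounts to the definitions and basic properties of the kernel and of the process.

\subsection{Root systems and Dunkl operators}

For $\alpha\in\RR^N\setminus\{0\}$, let $\sigma_\alpha x=x-2(\alpha\cdot x)\alpha/|\alpha|^2$. A reduced root system is a finite non-empty set $R$ of non-zero vectors such that $\sigma_\alpha R=R$ and $R\cap\RR\alpha=\{\pm\alpha\}$ for all $\alpha\in R$. It is not assumed to be irreducible, crystallographic or of full rank. The reflections $\sigma_\alpha$ generate a finite group $W$. The hyperplanes $\alpha^\perp$ cut $\RR^N$ into open convex cones, the Weyl chambers, which $W$ permutes simply transitively \cite[Sec.~1.12]{humphreys}.

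Fix a positive subsystem $R_+$ and a $W$-invariant function $\kappa:R\to(0,\infty)$. For $\beta>0$, the Dunkl operators are
\[
T_if(x)=\frac{\partial f}{\partial x_i}(x)+\frac\beta2\sum_{\alpha\in R_+}\kappa(\alpha)\,\alpha_i\,\frac{f(x)-f(\sigma_\alpha x)}{\alpha\cdot x}.
\]
The following notation is used:
\[
w_\beta(x)=\prod_{\alpha\in R_+}|\alpha\cdot x|^{\beta\kappa(\alpha)},\qquad
\gamma=\sum_{\alpha\in R_+}\kappa(\alpha),\qquad
d=N+\beta\gamma,\qquad
Q=\sum_{\alpha\in R_+}\kappa(\alpha)\frac{\alpha\alpha^T}{|\alpha|^2}.
\]
The measure $w_\beta(x)\ud x$ is $W$-invariant and homogeneous of degree $d$. The matrix $Q$ is symmetric and non-negative, and its kernel is the orthogonal complement of $\spn(R)$. Its smallest positive eigenvalue is denoted by $q$. The matrix $M_\beta=(I+\beta Q)^{-1}$ therefore satisfies
\begin{equation}\label{eq:M}
|M_\beta y|\leq|y|\quad\text{for }y\in\RR^N,\qquad
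|M_\beta y|\leq\frac{|y|}{1+q\beta}\quad\text{for }y\in\spn(R).
\end{equation}

\subsection{The Dunkl kernel}

For $y\in\RR^N$, the Dunkl kernel $E_\beta(\cdot,y)$ is the real-analytic solution of $T_if=y_if$ with $f(0)=1$. It is the sum of an everywhere convergent series
\begin{equation}\label{eq:series}
E_\beta(x,y)=\sum_{n=0}^\infty e_n(x),\qquad e_0=1,\qquad T_ie_n=y_ie_{n-1}\quad(n\geq1),
\end{equation}
where $e_n$ is a real homogeneous polynomial of degree $n$ that depends on $y$. The kernel satisfies $E_\beta(x,y)=E_\beta(y,x)$ and $E_\beta(cx,y)=E_\beta(x,cy)$ for $c\in\RR$. See \cite{dunkl} or \cite[Props.~2.31 and 2.33]{rosler}.

\subsection{The transition probability density}

The Dunkl process $X_t$ is the Markov process with generator $\frac12\sum_iT_i^2$. Its transition probability density is
\begin{equation}\label{eq:tpd}
p(t,y|x)=\frac{w_\beta(y)}{c_\beta t^{d/2}}\,\rme^{-(|x|^2+|y|^2)/2t}\,E_\beta(x,y/t),\qquad
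c_\beta=\int\rme^{-|y|^2/2}w_\beta(y)\ud y;
\end{equation}
see \cite{roslervoit} or \cite[Sec.~4.2]{rosler}. Integrals are taken over $\RR^N$ unless a domain is shown.

\section{Steady state in an arbitrary root system}\label{sec:steady}

\subsection{Definition of the steady state}

Let $X_0$ have the distribution $\mu$, and let $f_t(v)$ be the density of $X_t/\sqrt{\beta t}$. The steady-state density is
\[
f_R(v)=\frac{\rme^{-\beta F_R(v)}}{z_\beta},\qquad
F_R(v)=\frac{|v|^2}{2}-\sum_{\alpha\in R_+}\kappa(\alpha)\log|\alpha\cdot v|,
\]
where $z_\beta$ is the normalizing constant. To compare the two densities, define
\[
\pi_\beta(\mathrm{d}y)=c_\beta^{-1}\rme^{-|y|^2/2}w_\beta(y)\ud y,\qquad
L_a(y)=\rme^{-|a|^2/2}E_\beta(a,y).
\]
By Eq.~\eqref{eq:tpd}, if $X_0=x$ then $X_t/\sqrt t$ has the law $L_a\pi_\beta$ with $a=x/\sqrt t$. In particular, $L_a\geq0$ and $\int L_a\ud\pi_\beta=1$. Since $f_R$ is the density of $y/\sqrt\beta$ under $\pi_\beta$, one has
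\begin{equation}\label{eq:theta}
f_t(v)=f_R(v)[1+\theta_t(v)],\qquad
\theta_t(v):=\int\big[L_{x/\sqrt t}(\sqrt\beta v)-1\big]\mu(\mathrm{d}x).
\end{equation}

\subsection{Setting}

Write $m_r=\int|x|^r\mu(\mathrm{d}x)$, $\langle h\rangle_t=\int hf_t\ud v$ and $\langle h\rangle=\int hf_R\ud v$.

\begin{theorem}\label{thm:steady}
The following bounds hold for all $\beta>0$ and $t>0$.
\begin{enumerate}
\item[(a)] If $m_1<\infty$, then
\[
\int|f_t-f_R|\ud v=\langle|\theta_t|\rangle\leq\frac{2m_1}{\sqrt t}.
\]
\item[(b)] If $m_2<\infty$, then for every $v\in\RR^N$,
\[
|\theta_t(v)|\leq m_1|v|\,\rme^{\beta|v|^2/2}\sqrt{\frac\beta t}+\frac{m_2}{2t}.
\]
If $\mu$ is supported in $\{|x|\leq\ell\}$, the exponential may be replaced by $\rme^{\ell|v|\sqrt{\beta/t}}$.
\item[(c)] If $r\geq2$, $m_r<\infty$, and $h$ is a Borel function with $|h(v)|\leq K(1+\beta|v|^2/d)^{r/2}$, then
\[
\big|\langle h\rangle_t-\langle h\rangle\big|\leq C_rK\Big(\frac{m_1}{\sqrt t}+\frac{m_r}{t^{r/2}}\Big),
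\]
where $C_r$ depends only on $r$.
\end{enumerate}
\end{theorem}

In part (c), $|v|^2$ is measured in units of $d/\beta=\gamma+N/\beta$, which is its steady-state mean. Every Borel function bounded by a multiple of $1+|v|^r$ is admissible, with one value of $K$ for all $\beta\geq1$.

The theorem in \cite[Chap.~4]{thesis} assumes $m_2<\infty$. It asserts that
\begin{equation}\label{eq:thesis}
f_t(v)\ud v=f_R(v)\ud v\,\big[1+O(\eta\sqrt\beta)+O(\epsilon^2)\big]
\end{equation}
when $t\gg m_2\max[1,\beta]$, $\epsilon^2t\gg1$ and $\eta^2t\min[1,\beta]\gg1$. To recover it, assume $m_2>0$, since otherwise $f_t=f_R$. Even with $\geq$ in place of $\gg$, the three conditions give
\[
\frac1{\sqrt t}\leq\eta\sqrt\beta,\qquad
\sqrt{\frac\beta t}\leq\eta\sqrt\beta,\qquad
\frac1{t^{r/2}}\leq m_2^{1-r/2}\epsilon^2\quad(r\geq2).
\]
Thus Eq.~\eqref{eq:thesis} holds in the mean by (a), and pointwise by (b). In the proof in \cite{thesis}, it is understood as the relation $\langle h\rangle_t=\langle h\rangle[1+O(\eta\sqrt\beta)+O(\epsilon^2)]$ for test functions of power growth. This is (c) divided by $\langle h\rangle$. The requirements $\langle h\rangle\neq0$ and, for growth of order $r>2$, $m_r<\infty$ are not stated in \cite{thesis}. It is shown after the proof that the relation fails without them.

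\subsection{Setup for the proof of Theorem~\ref{thm:steady}}

\begin{lemma}\label{lem:kernel}
For all $x,y\in\RR^N$,
\[
|E_\beta(x,y)|\leq\rme^{|x||y|}\qquad\text{and}\qquad
|E_\beta(x,y)-1|\leq|x|\,|M_\beta y|\,\rme^{|x||y|}.
\]
\end{lemma}

\begin{proof}
Multiply the last relation in Eq.~\eqref{eq:series} by $x_i$ and sum over $i$. The denominators $\alpha\cdot x$ cancel, which leaves the polynomial identity
\[
n\,e_n(x)+\frac\beta2\sum_{\alpha\in R_+}\kappa(\alpha)\big[e_n(x)-e_n(\sigma_\alpha x)\big]=(x\cdot y)\,e_{n-1}(x).
\]
Let $\|e_n\|$ be the maximum of $|e_n|$ on the unit sphere, and evaluate the identity at a point $x$ where it is attained. Reflections preserve the sphere, so each bracket is zero or has the sign of $e_n(x)$. Hence $n\|e_n\|\leq|y|\,\|e_{n-1}\|$. Iterating down to $e_0$, or only down to $e_1$, gives
\[
\|e_n\|\leq\frac{|y|^n}{n!}\qquad\text{and}\qquad\|e_n\|\leq\|e_1\|\frac{|y|^{n-1}}{n!}\qquad(n\geq1).
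\]
Write $e_1(x)=x\cdot z$. The equations $T_ie_1=y_i$ read $(I+\beta Q)z=y$, so $\|e_1\|=|M_\beta y|$. Both claims follow by summing the bounds $|e_n(x)|\leq\|e_n\|\,|x|^n$.
\end{proof}

\begin{lemma}\label{lem:markov}
For all $a,b\in\RR^N$, one has $\int L_aL_b\ud\pi_\beta=E_\beta(a,b)$.
\end{lemma}

\begin{proof}
By the Markov property, $p(1,b|a)=\int p(\tfrac12,b|z)\,p(\tfrac12,z|a)\ud z$ for almost every $b$. Inserting Eq.~\eqref{eq:tpd} and cancelling $w_\beta(b)/c_\beta$ gives
\[
\rme^{-(|a|^2+|b|^2)/2}E_\beta(a,b)
=\rme^{-|a|^2-|b|^2}\,\frac{2^d}{c_\beta}\int E_\beta(a,2z)E_\beta(b,2z)\,\rme^{-2|z|^2}w_\beta(z)\ud z.
\]
The substitution $y=2z$ turns this into the claim. Both sides are continuous in $b$, by Lemma~\ref{lem:kernel} and dominated convergence, so the claim holds for every $b$.
\end{proof}

Since $\int L_a\ud\pi_\beta=1$, Lemma~\ref{lem:markov} gives $\int(L_a-1)^2\ud\pi_\beta=E_\beta(a,a)-1$. Together with Lemma~\ref{lem:kernel}, this proves Eq.~\eqref{eq:key}.

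\subsection{Proof of Theorem~\ref{thm:steady}}

By Eq.~\eqref{eq:theta}, it is enough to prove each bound for $\mu=\delta_x$ and then integrate over $x$. Put $a=x/\sqrt t$ and $y=\sqrt\beta v$, and let $\|\cdot\|_p$ be the norm of $L^p(\pi_\beta)$. Equations~\eqref{eq:key} and \eqref{eq:M} give
\begin{equation}\label{eq:small}
\|L_a-1\|_2\leq2|a|\qquad\text{for }|a|\leq1.
\end{equation}

(a) The required bound is $\|L_a-1\|_1\leq2|a|$. For $|a|\leq1$ it follows from Eq.~\eqref{eq:small}. For $|a|>1$ it follows from $\|L_a-1\|_1\leq2$.

(b) By Lemma~\ref{lem:kernel},
\[
|L_a(y)-1|\leq\rme^{-|a|^2/2}|E_\beta(a,y)-1|+\big(1-\rme^{-|a|^2/2}\big)
\leq|a||y|\,\rme^{|a||y|-|a|^2/2}+\frac{|a|^2}2.
\]
The last exponent is at most $|y|^2/2$. When $|x|\leq\ell$, it is also at most $\ell|y|/\sqrt t$.

(c) Put $G_r(y)=(1+|y|^2/d)^{r/2}$. It must be shown that $\|G_r(L_a-1)\|_1\leq C_r(|a|+|a|^r)$. Lemma~\ref{lem:kernel} and the inequality $|a||y|\leq|a|^2+|y|^2/4$ give $L_a(y)\leq\rme^{|a|^2/2+|y|^2/4}$. By homogeneity,
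\[
\int\rme^{|y|^2/8}L_a\ud\pi_\beta\leq\rme^{|a|^2/2}\int\rme^{3|y|^2/8}\ud\pi_\beta=2^d\rme^{|a|^2/2}\leq\rme^{D},
\qquad D:=d(1+|a|^2)\geq1.
\]
Jensen's inequality then gives $\int\rme^{|y|^2/(8D)}L_a\ud\pi_\beta\leq\rme$. Since $1+|y|^2/d\leq(1+|a|^2)(1+|y|^2/D)$, it follows that
\begin{equation}\label{eq:moment}
\|G_rL_a\|_1\leq A_r(1+|a|^2)^{r/2},\qquad A_r:=\rme\,\sup_{u\geq0}\,(1+u)^{r/2}\rme^{-u/8}.
\end{equation}
This also applies to $L_0=1$. For $|a|\leq1$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:small} give $\|G_r(L_a-1)\|_1\leq2A_{2r}^{1/2}|a|$. For $|a|>1$, Eq.~\eqref{eq:moment} gives $\|G_r(L_a+1)\|_1\leq2^{1+r/2}A_r|a|^r$. \qed

\medskip
The next two remarks show that the restrictions in Theorem~\ref{thm:steady} are needed. They are not used in any proof.

\emph{Remark 1.} Differentiating the identity of Lemma~\ref{lem:markov} at $b=0$, with domination provided by Lemma~\ref{lem:kernel}, gives $\int M_\beta y\,L_a\ud\pi_\beta=M_\beta a$. Hence $\int yL_a\ud\pi_\beta=a$. By Jensen's inequality, $\langle|v|^r\rangle_t\geq m_r/(\beta t)^{r/2}$, so this expectation is infinite when $m_r=\infty$. Moreover, $\langle v\rangle_t=(\beta t)^{-1/2}\int x\,\mu(\mathrm{d}x)$ when $m_1<\infty$, while $\langle v\rangle=0$. Thus the order $t^{-1/2}$ in (c) is attained, and a multiplicative error requires $\langle h\rangle\neq0$ in general.

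\emph{Remark 2.} The pointwise bound cannot be made uniform in $v$ or in $\beta$. Take $N=1$, $R=\{\pm1\}$ and $\kappa=1$. Then $T_1x^n$ equals $nx^{n-1}$ or $(n+\beta)x^{n-1}$, so $E_\beta(x,y)\geq[xy/(n+\beta)]^n$ for $xy\geq0$ and every $n$. Let $\beta$ be an integer, $t=\beta^2$ and $\mu=(1-\beta^{-3})\delta_0+\beta^{-3}\delta_{\beta^{3/2}}$, so that $m_2=1$. The choice $n=\beta$ gives
\[
\theta_t(v)\geq\beta^{-3}\Big[\Big(\frac{v}{2\sqrt\rme}\Big)^\beta-1\Big]\qquad(v\geq0).
\]
This is unbounded in $v$. At $v=4$ it grows exponentially with $\beta$, although $t/(\beta m_2)\to\infty$.

\section{Freezing regime in an arbitrary root system}\label{sec:freezing}

\subsection{Setting}

In this section $\kappa$, $\mu$ and $t$ are fixed while $\beta\to\infty$. The peak set is the set of points where $F_R$ attains its minimum. By Lemma~\ref{lem:peak} below, it consists of $|W|$ points $s_1,\ldots,s_{|W|}$.

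\begin{theorem}\label{thm:freezing}
For every probability measure $\mu$ on $\RR^N$, every $t>0$ and every bounded continuous function $h$,
\begin{equation}\label{eq:freezing}
\lim_{\beta\to\infty}\langle h\rangle_t=\frac1{|W|}\sum_{i=1}^{|W|}h(s_i).
\end{equation}
If $\mu$ is supported in $\spn(R)$, which is automatic when $R$ has full rank, then in addition
\begin{equation}\label{eq:instant}
\int|f_t-f_R|\ud v\leq\int\min\Big[2,\ \frac{|x|\,\rme^{|x|^2/2t}}{\sqrt{(1+q\beta)t}}\Big]\mu(\mathrm{d}x)
\ \stackrel{\beta\to\infty}{\longrightarrow}\ 0.
\end{equation}
\end{theorem}

\subsection{Steady-state distribution as $\beta\to\infty$}

The following lemma is the usual Laplace argument. The convexity of $F_R$ is used as in \cite[Chap.~5]{thesis}, but no Gaussian approximation is needed.

\begin{lemma}\label{lem:peak}
The peak set has exactly one point in each Weyl chamber. As $\beta\to\infty$, the measure $f_R(v)\ud v$ converges weakly to the uniform distribution on the peak set.
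\end{lemma}

\begin{proof}
On each chamber, $F_R$ is the sum of $|v|^2/2$ and convex functions, so it is strictly convex. It tends to $+\infty$ at the walls and at infinity. Hence its sublevel sets are compact, and it has exactly one minimizer in each chamber. Since $F_R$ is $W$-invariant, these minimizers form one orbit and share one value $F_0$.

Let $U$ be a union of disjoint open balls of equal radius centered at these points. By compactness, there is $c>0$ such that $F_R\geq F_0+2c$ outside $U$. The open set $B=\{F_R<F_0+c\}$ has positive volume $|B|$. For $\beta\geq1$,
\[
\int_{\RR^N\setminus U}f_R\ud v\leq\frac{z_1\,\rme^{-(\beta-1)(F_0+2c)}}{|B|\,\rme^{-\beta(F_0+c)}}
\ \stackrel{\beta\to\infty}{\longrightarrow}\ 0.
\]
The balls have equal mass by $W$-invariance, and their radius can be taken arbitrarily small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:freezing}}

For $a\in\spn(R)$, Eqs.~\eqref{eq:key} and \eqref{eq:M} give
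\[
\|L_a-1\|_1\leq\|L_a-1\|_2\leq\frac{|a|\,\rme^{|a|^2/2}}{\sqrt{1+q\beta}}.
\]
Also $\|L_a-1\|_1\leq2$. Equation~\eqref{eq:instant} follows from Eq.~\eqref{eq:theta} and dominated convergence. Combined with Lemma~\ref{lem:peak}, it proves Eq.~\eqref{eq:freezing} whenever $\mu$ is supported in $\spn(R)$.

Now let $u$ be orthogonal to all roots. Then $\sum_iu_iT_i$ is the ordinary derivative along $u$, so $E_\beta(x+u,y)=\rme^{u\cdot y}E_\beta(x,y)$. By symmetry, the same rule holds in the second argument. Since $w_\beta(y+u)=w_\beta(y)$, Eq.~\eqref{eq:tpd} yields
\[
p(t,y+u|x+u)=p(t,y|x).
\]
Write $x=x_\parallel+x_\perp$, with $x_\parallel\in\spn(R)$ and $x_\perp$ orthogonal to $\spn(R)$. The law of $X_t/\sqrt{\beta t}$ for the starting point $x$ is therefore the law for the starting point $x_\parallel$, translated by $x_\perp/\sqrt{\beta t}$. This vector tends to zero, so the weak limit is unchanged. Thus Eq.~\eqref{eq:freezing} holds for every $\mu=\delta_x$. Integration over $x$ and dominated convergence give it for every $\mu$. \qed

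\section{The interacting Brownian motions and Bessel processes}\label{sec:radial}

The radial Dunkl process in a chamber $C$ has the transition density $\sum_{\rho\in W}p(t,y|\rho x)$. Its scaled density is the restriction of $|W|f_t$ to $C$, where $f_t$ is computed from the average of $\mu$ over $W$. This average has the same moments $m_r$ as $\mu$, and it makes $f_t$ invariant under $W$. Theorem~\ref{thm:steady} therefore holds for the radial process, with the steady state $|W|f_R$ on $C$. By Theorem~\ref{thm:freezing}, the radial process freezes at the single peak in $C$.

The root systems of types $A$ and $B$ give the interacting Brownian motions and Bessel processes of \cite[Chap.~6]{thesis}. By the classical electrostatic results of Stieltjes \cite[Sec.~6.7]{szego}, the coordinates of the peak are the zeroes of a Hermite polynomial in the first case, and the square roots of the zeroes of a Laguerre polynomial in the second.

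\section{Summary of results and future prospects}\label{sec:summary}

In this paper, the relaxation and the freezing of Dunkl processes were both deduced from Lemmas~\ref{lem:kernel} and \ref{lem:markov}. The sufficient time for relaxation in \cite{thesis} grows with $\beta$, and it was remarked there that this is at odds with instantaneous freezing. In the $L^1$ distance the discrepancy disappears. By Theorem~\ref{thm:steady}(a), the distance is at most $\delta$ once $t\geq4m_1^2/\delta^2$, whatever the value of $\beta$. For initial distributions supported in $\spn(R)$, the bound in Eq.~\eqref{eq:instant} is non-increasing in $t$, so the time needed to reach a given precision tends to zero as $\beta\to\infty$. The exact order of this time in $\beta$ is not determined here.

\end{document}
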